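# Recovering a Hidden Diffusion from One Finely Sampled Trajectory without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state diffuses on an unknown $d$-dimensional Lie group with a bi-invariant metric, such as $\mathbb R^d$ or a compact group, and is observed through an unknown smooth immersion into a Hilbert space. From one finely sampled trajectory we recover the Lie algebra and the state behind every observation, up to an isometry of the universal cover. Sampling rate and running time are polynomial in $d$, the duration, the inverse accuracy and the regularity bounds. No parametric model of the immersion is needed. For noiseless observations and sufficiently smooth immersions, the error decays as a power of the sampling interval arbitrarily close to the optimal power $1/2$. If the sampling is too coarse, or the states are independent, exponentially many observations can be uninformative. We give applications to invariant features and to nonlinear source separation.

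## 1 Introduction

Temporal dependence can take the place of supervision. This idea underlies the slowness principle ([6], [23]), and Maurer [15] has studied it in a model where the learner's perspective diffuses on a compact group. The learner knows neither the group nor the sensory map, and searches for a projection of the stimuli with large variance and small velocity.

Such a search only finds features which are linear in the stimuli. Extending it to all smooth features ordinarily requires enough data to cover the state space, which is exponential in its dimension. We show that covering is unnecessary. If the observations follow each other closely, the learner can measure the geometry of the state space along its own path and integrate its motion. It never has to visit a place twice.

Let $G$ be a connected Lie group of dimension $d$, with Lie algebra $\mathfrak g$ and a bi-invariant metric. The state $S_t$ is a Brownian motion on $G$ with a drift, which may depend on the entire past. Examples are Gaussian diffusions on a torus with any nonsingular covariance, as in the experiments of [15], nondegenerate conjugation-invariant diffusions on compact groups, and Ornstein–Uhlenbeck processes. A sensory map $\phi$ takes states to a real separable Hilbert space $H$, and the learner receives the *frames*

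$$X_t=\phi(S_t)+\xi_t,\qquad t\in\{0,\Delta,2\Delta,\dots\}\cap[0,T+1],$$

where $T\ge1$ and $\Delta\le1$. Lifting $S$ and $\phi$ to the universal cover does not change the frames, so we take $G$ to be simply connected. For other groups our results concern the lifted path.

Fix an integer $r\ge7$. A single number $\Lambda\ge\max\{2,d\}$ bounds the parameters of the problem.

- **(A1)** $\phi$ is *$\Lambda$-regular*: it is $C^{r+2}$, its covariant derivatives satisfy $\|\nabla^k\phi\|\le\Lambda$ for $1\le k\le r+2$, and $\|\nabla\phi(v)\|\ge\|v\|/\Lambda$ for all tangent vectors $v$.
- **(A2)** The drift $\alpha_t$ satisfies $(\mathbb E\|\alpha_t\|^p)^{1/p}\le\Lambda p$ for all $p\ge1$.
- **(A3)** The noise variables $\xi_t$ are independent and centered, and obey the same moment bounds.
- **(A4)** $\|\mathrm{ad}\,u\|_2\ge\|u\|/\Lambda$ for all $u$ orthogonal to the center of $\mathfrak g$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

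The last condition is vacuous for abelian groups.

**Recovery.** For any isometry $\iota$ of $G$, the pair $(\iota(S),\phi\circ\iota^{-1})$ produces the same frames as $(S,\phi)$. Our main result recovers the path up to this ambiguity.

**Theorem 1.** *Let $\nu=(r-6)/(2r+4)$. There are a constant $C=C(r)$ and a randomized algorithm with the following properties. Given $d,\Lambda,\Delta$ and the frames, it runs in time polynomial in $\Lambda$ and the number of frames. It returns a bilinear map $\hat b:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ and, for each frame time $t\le T$, a finite sequence $v_{t,1},\dots,v_{t,l_t}\in\mathbb R^d$.*

*Assume (A1)–(A4). Put $\epsilon=\Lambda^CT^2\Delta^{\nu}$ if the frames are known to be noiseless, and $\epsilon=\Lambda^CT^2\Delta^{\nu/4}$ otherwise. With probability at least $1-\epsilon$ there are a linear isometry $U:\mathbb R^d\to\mathfrak g$ and an isometry $\iota$ of $G$ such that*

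$$\big\|U\hat b(u,v)-[Uu,Uv]\big\|\le\epsilon\,\|u\|\|v\|\qquad\text{for all }u,v\in\mathbb R^d,$$

$$\mathrm{dist}\big(\iota(S_t),\ \exp(Uv_{t,1})\cdots\exp(Uv_{t,l_t})\big)\le\epsilon\qquad\text{for all frame times }t\le T.$$

Thus $\mathrm{poly}(\Lambda,T,1/\epsilon)$ frames suffice, and no exponent depends on $d$. For $G=\mathbb R^d$ the theorem says that all the states are found, up to one rigid motion. We count arithmetic operations on real numbers, and allow spectral decompositions at polynomial cost. The frames are accessed only through their inner products.

**Limits.** Fine sampling is needed, and the limit $1/2$ of the exponent $\nu$ as $r\to\infty$ cannot be improved.

**Theorem 2.** *(i) Let $S$ be standard Brownian motion on the torus $(\mathbb R/10\sqrt\Delta\,\mathbb Z)^d$. There is a random sensory map, independent of $S$ and always $\Lambda$-regular with $\Lambda=C(r)(d/\Delta)^{(r+2)/2}$, such that the joint law of $S$ and $N$ noiseless frames is within total variation $N^2e^{-cd}$ of a product law. Here $c>0$ is absolute. The same holds for states drawn independently from the Haar measure.*

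*(ii) Let $G=\mathbb R$, $T=1$, $\Lambda=2$ and $1/\Delta\in\mathbb N$. Even without drift and noise, no estimator of $\mathrm{dist}(S_0,S_1)$ has error at most $\sqrt\Delta/50$ with probability at least $0.8$ for every $\Lambda$-regular $\phi$.*

Theorem 1 labels the frames which were observed, and a supervised method can then be trained on these labels. The example in (i) also shows that an isolated new stimulus cannot in general be decoded without further assumptions on $\phi$.

**Method.** The covariance of the velocity determines the metric at the current state. A short Brownian path occupies almost none of a high-dimensional ball, but no normalized polynomial of low degree is small along all of it. Polynomial regression along the path therefore estimates the derivatives of the metric in every direction (Section 3). These give parallel transport and curvature. Transport is orthogonal, so its errors only add up over time (Section 4). Finally we extract the Lie bracket from the curvature (Section 5).

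**Applications.** Section 7 constructs a complete invariant for the commutator subgroup. It also separates nonlinearly mixed stationary sources of distinct slowness, and gives an example in which $3\sqrt d$ sensors suffice to track a $d$-dimensional state.

The closest earlier methods are those of Singer and Coifman [19] and Levin [13]. Both use the local covariance of increments as a metric which does not depend on the sensors, and Levin also uses parallel transport and curvature. They require a densely sampled state space. The idea that a single path reveals derivatives of the diffusion coefficients is due to Malliavin, Mancino and coauthors (see [3]), who use iterated covariations. Integrating a path in a parallel frame is Cartan's development (see [8]). Our contribution is the finite-sample reconstruction of the group and the path, with polynomial dependence on the dimension and a nearly optimal noiseless rate.

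Nonlinear mixtures are not identifiable from independent samples [10]. With temporal dependence there are identifiability theorems for the optima of population objectives ([21], [9], and recently [12]). The finite-sample analysis in [14] involves the complexity of a chosen function class and assumes that the training problem is solved. Methods for learning transformation groups from sequences appear in [20] and [17], and computational benefits of temporal correlation in supervised learning in [4]. We know of no earlier bound on samples and time which is polynomial in $d$ for a general smooth sensory map.

## 2 Preliminaries

Until Section 5 the group structure is used only in Section 2.3. Elsewhere the state space may be any complete connected Riemannian manifold $M$ of dimension $d$, and we assume (A1)–(A3). An appendix lists the main symbols.

### 2.1 Conventions

Brownian motion with drift $\alpha$ means a continuous adapted process for which Itô's formula reads

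$$df(S_t)=\nabla f(S_t)(e_t\,dB_t+\alpha_t\,dt)+\tfrac12\mathrm{tr}\,\nabla^2f(S_t)\,dt. \tag{1}$$

Here $B$ is a standard Brownian motion in $\mathbb R^d$, and the linear isometries $e_t:\mathbb R^d\to T_{S_t}M$ and the drift are progressively measurable. We call a linear isometry from $\mathbb R^d$ to a tangent space a *basis*. In $\nabla^kf$ the first argument is the direction of the last derivative taken.

Constants $C,c$ depend only on $r$. We write $x\lesssim y$ if $x\le\Lambda^Cy$. Since $d\le\Lambda$, this notation does not distinguish between the usual norms of tensors of bounded order on $\mathbb R^d$. For a random vector we write $\zeta=O_*(x)$ if

$$(\mathbb E\|\zeta\|^p)^{1/p}\le\Lambda^{C(r,p)}x\qquad\text{for every }p\ge1.$$

Such bounds can be multiplied and averaged, by the inequalities of Hölder and Minkowski. By Burkholder's inequality in Hilbert space, the average of $n$ martingale differences of size $O_*(1)$ is $O_*(n^{-1/2})$.

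### 2.2 Increments

Let $\Gamma(x)=\nabla\phi(x)\nabla\phi(x)^*$. This operator on $H$ has rank $d$, and is the local covariance of the velocity.

**Lemma 1.** *Let $0<u\le1$ and $t+u\le T+1$. Then*

*(i) $\phi(S_{t+u})-\phi(S_t)=\int_t^{t+u}\nabla\phi(S_v)e_v\,dB_v+O_*(u)$, and $\max_{v\le u}\|\phi(S_{t+v})-\phi(S_t)\|=O_*(\sqrt u)$;*

*(ii) $\min\{1,\max_{v\le u}\mathrm{dist}(S_t,S_{t+v})\}=O_*(\sqrt u)$;*

*(iii) $u^{-1}(\phi(S_{t+u})-\phi(S_t))^{\otimes2}=\Gamma(S_t)+\zeta+O_*(\sqrt u)$, where $\zeta=O_*(1)$ is measurable at time $t+u$ and has conditional mean zero at time $t$.*

*Proof.* Part (i) follows from (1), (A1), (A2) and the Burkholder–Davis–Gundy inequality.

If $\mathrm{dist}(x,z)=\ell\le\Lambda^{-2}$, Taylor's formula along a minimizing geodesic gives

$$\|\phi(z)-\phi(x)\|\ge\ell/\Lambda-\Lambda\ell^2/2\ge\ell/(2\Lambda).$$

Let $D$ be the maximal distance in (ii). By continuity the path attains the distance $\min\{D,\Lambda^{-2}\}$ from $S_t$. Hence $\min\{1,D\}\le2\Lambda^3\max_{v\le u}\|\phi(S_{t+v})-\phi(S_t)\|$, which proves (ii).

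For (iii) let $I$ be the stochastic integral in (i), and put $\zeta=u^{-1}(I^{\otimes2}-\int_t^{t+u}\Gamma(S_v)\,dv)$. This is conditionally centered by the Itô isometry. Replacing the increment by $I$ costs $O_*(\sqrt u)$. So does replacing $\Gamma(S_v)$ by $\Gamma(S_t)$, because $\|\Gamma(x)-\Gamma(z)\|\lesssim\min\{1,\mathrm{dist}(x,z)\}$. □

We now remove the noise by local averaging, a simple form of pre-averaging [11]. Without noise set $Y_t=X_t$ and $s=\Delta$. With noise let $Y_t$ be the mean of $\lceil\Delta^{-1/2}\rceil$ consecutive frames starting at $t$, and set $s=\Delta\lceil\Delta^{-3/4}\rceil\le2\Delta^{1/4}$. In both cases $s$ is a multiple of $\Delta$, and Lemma 1(i) and (A3) give

$$Y_t=\phi(S_t)+O_*(s). \tag{2}$$

Nothing else about the frames will be used. Our length scale is

$$h=s^{1/(2r+4)},\qquad\text{so that}\qquad\sqrt s=h^{r+2},\quad s^\nu=h^{r-6}.$$

We may assume $h\le\Lambda^{-C}$ for any fixed $C$, since otherwise the constant in Theorem 1 can be chosen to make $\epsilon\ge1$.

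An event is *typical* if its complement has probability at most $\Lambda^{C(r,q)}h^q$ for every $q$. By Markov's inequality, $\zeta=O_*(x)$ implies that typically $\|\zeta\|\le xh^{-1/4}$.

### 2.3 Groups with bi-invariant metrics

We use the following standard facts (see [16]), identifying tangent spaces with $\mathfrak g$ by left translation. The operators $\mathrm{ad}\,u$ are skew-symmetric. The algebra is an orthogonal sum $\mathfrak z\oplus\mathfrak g_1\oplus\dots\oplus\mathfrak g_k$ of its center and simple ideals, and the simply connected group is the corresponding Riemannian product $\mathfrak z\times G_1\times\dots\times G_k$. Geodesics have the form $\lambda\mapsto x\exp(\lambda v)$, and parallel transport from $\lambda=0$ to $\lambda=1$ is $\mathrm{Ad}\exp(-v/2)$. The curvature is $R(u,v)w=-\frac14[[u,v],w]$, so that

$$\langle[u,v],[w,z]\rangle=4\langle R(u,v)z,w\rangle. \tag{3}$$

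Consider a geodesic polygon, with each segment parametrized by $[0,1]$. Transport a basis $E$ along it from its starting point. The coordinates $w_1,\dots,w_l\in\mathbb R^d$ of the velocities of the segments in the transported basis are called its *sides relative to $E$*. This makes sense on any manifold. On a group we define

$$\mathrm{Roll}(u_1,\dots,u_l)=\exp\tfrac{u_1}2\cdots\exp\tfrac{u_l}2\,\exp\tfrac{u_l}2\cdots\exp\tfrac{u_1}2.$$

**Lemma 2.** *A polygon in $G$ which starts at $x$ and has sides $w_1,\dots,w_l$ relative to $E$ ends at $x\,\mathrm{Roll}(Ew_1,\dots,Ew_l)$. Moreover*

$$\mathrm{dist}\big(\mathrm{Roll}(u_1,\dots,u_l),\mathrm{Roll}(u'_1,\dots,u'_l)\big)\le\sum_j\|u_j-u'_j\|.$$

*Proof.* Put $p_j=\exp(Ew_1/2)\cdots\exp(Ew_j/2)$ and $q_j=\exp(-Ew_1/2)\cdots\exp(-Ew_j/2)$. We claim that the $j$-th vertex is $xp_jq_j^{-1}$, with transported basis $\mathrm{Ad}(q_j)E$. If this holds for $j-1$, the next velocity is $v=\mathrm{Ad}(q_{j-1})Ew_j$. The next vertex is then $xp_{j-1}\exp(Ew_j)q_{j-1}^{-1}=xp_jq_j^{-1}$, and the next basis is $\mathrm{Ad}(\exp(-v/2)q_{j-1})E=\mathrm{Ad}(q_j)E$.

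By bi-invariance, the distance between two products is at most the sum of the distances between their factors. The map $\exp$ is $1$-Lipschitz, since its differential $\int_0^1e^{-\lambda\,\mathrm{ad}\,u}d\lambda$ is a contraction. This gives the inequality. □

## 3 Local Estimation

Let $v(y)$ be the vector of all monomials of degree at most $r$ in $y\in\mathbb R^d$. Its dimension is $D\le(d+1)^r\lesssim1$. We first show that one Brownian path is a good design for polynomial regression.

Nondegeneracy of Wiener polynomials is familiar from Malliavin calculus [7], but we need polynomial dependence on $d$. The proof combines a conditional small-ball estimate, as in [18], with determinant doubling, as in [1].

**Lemma 3.** *Let $\beta$ be a standard Brownian motion in $\mathbb R^d$ and $V=\int_0^1v(\beta_u)v(\beta_u)^\top du$. Then $1/\lambda_{\min}(V)=O_*(1)$.*

*Proof.* Identify polynomials with their coefficient vectors. Let $K\ge\Lambda$ be an integer, $p$ a polynomial of unit norm, $\|y\|\le K$, and $g$ a standard normal vector. The inverse of the substitution $p\mapsto p(y+K^{-1/2}\,\cdot)$ has norm at most $K^C$. Expansion in Hermite polynomials shows that the coefficient norm of a polynomial is $\lesssim$ its Gaussian $L_2$-norm. Therefore

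$$\mathbb E\,p(y+K^{-1/2}g)^2\ge4\mu,\qquad\text{where }\mu=K^{-C_1}.$$

By Gaussian hypercontractivity, the fourth moment of a polynomial of degree $r$ is at most $9^r$ times its squared second moment. The Paley–Zygmund inequality now gives

$$\Pr\{p(y+K^{-1/2}g)^2\ge2\mu\}\ge c_0:=9^{-r}/4. \tag{4}$$

Fix $\theta\in[0,1/K]$. For $0\le i<K$ put $y_i=\beta_{\theta+i/K}$ and $V_i=\mu I+\sum_{l=1}^iv(y_l)v(y_l)^\top$. Call step $i\ge1$ a success if

$$\det V_i\ge2\det V_{i-1},\quad\text{or}\quad\lambda_{\min}(V_{i-1})>2\mu,\quad\text{or}\quad\|y_{i-1}\|>K.$$

If the last two alternatives fail, let $p$ be a unit eigenvector for $\lambda_{\min}(V_{i-1})$. Then

$$\frac{\det V_i}{\det V_{i-1}}=1+v(y_i)^\top V_{i-1}^{-1}v(y_i)\ge1+\frac{p(y_i)^2}{2\mu}.$$

By (4), each step succeeds with conditional probability at least $c_0$.

Let $K\ge\Lambda^{C_2}$ with $C_2$ large. By Azuma's inequality and the Gaussian tail bound, outside an event of probability $e^{-cK}$ there are at least $c_0(K-1)/2$ successes and $\max_{u\le1}\|\beta_u\|\le K$. In that case $\det V_{K-1}/\det V_0\le K^{CD}$, so the number of doublings is at most $CD\log_2K<c_0(K-1)/2$. Some success is therefore of the second kind, and

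$$\sum_{i<K}v(\beta_{\theta+i/K})v(\beta_{\theta+i/K})^\top\succeq\mu I.$$

By Markov's inequality this holds for at least half of all $\theta$, except with probability $2e^{-cK}$. Integration over $\theta$ yields

$$\Pr\{1/\lambda_{\min}(V)>2K^{C_1+1}\}\le2e^{-cK}\qquad\text{for all integers }K\ge\Lambda^{C_2},$$

which implies the moment bounds. □

**Lemma 4.** *For each frame time $t\le T$ one can compute tensors $\hat D_1,\dots,\hat D_r$ from the values of $Y$ on $[t,t+h^2]$, such that typically there is a basis $E$ at $S_t$ with*

$$\|\hat D_k-D_k\|\lesssim h^{r-k},\qquad D_k=\nabla^k\phi(S_t)(E\,\cdot,\dots,E\,\cdot),\qquad1\le k\le r.$$

*Proof.* Write $x=S_t$, $J=\nabla\phi(x)$, $n=\lfloor h^2/s\rfloor$ and $x_i=S_{t+is}$. Note that $n^{-1/2}\le2h^{r+1}$. For $0\le i<n$ put $Z_i=s^{-1}(Y_{t+(i+1)s}-Y_{t+is})^{\otimes2}$. By (2) and Lemma 1,

$$Z_i=\Gamma(x_i)+\zeta_i+O_*(\sqrt s), \tag{5}$$

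where the $\zeta_i=O_*(1)$ are martingale differences.

*The chart.* The mean $\bar Z$ of the $Z_i$ equals $JJ^*+O_*(h)$. Let $P:H\to\mathbb R^d$ give orthonormal coordinates on a dominant $d$-dimensional eigenspace of $\bar Z$. We restrict attention to the typical event

$$\|\bar Z-JJ^*\|\le h^{3/4},\qquad\max_i\mathrm{dist}(x,x_i)\le h^{3/4}.$$

The $O_*$-bounds below are understood to be multiplied by its indicator.

The $(d+1)$-st eigenvalue of $\bar Z$, if there is one, is at most $h^{3/4}$. Hence $\|(I-P^*P)J\|^2\le2h^{3/4}$, and the singular values of $PJ$ are at least $1/(2\Lambda)$.

Put $\psi(z)=P(\phi(z)-\phi(x))$ and $\rho=1/(12\Lambda^2)$. On the closed ball of radius $\rho$ about $x$, the singular values of $\nabla\psi$ are at least $1/(4\Lambda)$. For points of this ball, Taylor's formula along a minimizing geodesic gives $\|\psi(z)-\psi(z')\|\ge\mathrm{dist}(z,z')/(6\Lambda)$. So $\psi$ is a chart, and its image contains the open Euclidean ball of radius $\rho/(6\Lambda)$. On that ball define

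$$f(y)=\phi(\psi^{-1}(y))-\phi(x),\qquad a(y)=P\,\Gamma(\psi^{-1}(y))\,P^*.$$

The matrix $a=\nabla\psi\nabla\psi^*$ is the inverse of the metric tensor in this chart. The coordinate vector fields are the columns of $\nabla\psi^*a^{-1}$, whose covariant derivatives up to order $r+1$ are $\lesssim1$ by (A1). Consequently the partial derivatives of $f$ and $a$ up to order $r+1$ are $\lesssim1$.

*The design.* Put $y_i=\psi(x_i)/h$ and $\hat y_i=P(Y_{t+is}-Y_t)/h$. Then $y_i=O_*(1)$ and $\hat y_i-y_i=O_*(s/h)$. We claim that $\hat V=n^{-1}\sum_iv(\hat y_i)v(\hat y_i)^\top$ typically satisfies

$$\lambda_{\min}(\hat V)\ge h^{1/2}. \tag{6}$$

For $u\ge t$ select measurably an orthogonal matrix $Q_u$ which minimizes $\|\nabla\phi(S_u)e_u-Je_tQ_u\|$. Parallel transport along a minimizing geodesic shows that the minimum is $\lesssim\min\{1,\mathrm{dist}(x,S_u)\}$. By Lévy's characterization, $\beta_\lambda=h^{-1}\int_t^{t+\lambda h^2}Q_u\,dB_u$ is a standard Brownian motion. Lemma 1(i) and (ii) give

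$$\hat y_i=A\beta_{is/h^2}+O_*(h),\qquad A=PJe_t.$$

Both $A$ and $A^{-1}$ have norm $\lesssim1$. So $v(Ay)=\tilde Av(y)$ for a matrix $\tilde A$ with the same property. Replacing a Riemann sum by its integral costs $O_*(n^{-1/2})$, whence $\hat V=\tilde AV\tilde A^\top+O_*(h)$. By Lemma 3, typically $\lambda_{\min}(\hat V)\ge\Lambda^{-C}h^{1/4}-h^{3/4}$. This proves (6).

*The regression.* Fit the responses $W_i=(Y_{t+is}-Y_t,\ PZ_iP^*)$ by a polynomial $\hat\Theta v(\hat y_i)$, using least squares. Let $\Theta v(y)$ be the Taylor polynomial of degree $r$ of $y\mapsto(f(hy),a(hy))$ at zero. Then

$$\hat\Theta-\Theta=\Big(\frac1n\sum_i\big(W_i-\Theta v(\hat y_i)\big)v(\hat y_i)^\top\Big)\hat V^{-1}. \tag{7}$$

By (2), (5) and Taylor's theorem,

$$W_i-\Theta v(\hat y_i)=(0,P\zeta_iP^*)+O_*(h^{r+1}).$$

In the contribution of $\zeta_i$ to (7) we may replace $v(\hat y_i)$ by $v(y_i)$, at a cost $O_*(s/h)$.

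The map $P$ depends on the whole window, so we use the martingale property before applying it. For each $k\le r$, the variables

$$\zeta_i\otimes\big((\phi(x_i)-\phi(x))/h\big)^{\otimes k}$$

are martingale differences of size $O_*(1)$, and their average is $O_*(h^{r+1})$. The remaining terms are coordinates of the images of these averages under tensor powers of the contraction $P$. So the first factor in (7) is $O_*(h^{r+1})$. With (6) we find that typically $\|\hat\Theta-\Theta\|\le h^r$.

Undoing the scaling gives the partial derivatives of $f$ and $a$ of order $k\le r$ at zero, with error $\lesssim h^{r-k}$. Let $E$ be the basis with coordinate matrix $a(0)^{1/2}$. The formulas for Christoffel symbols and covariant derivatives express $D_k$ through a bounded number of tensor products and contractions. These involve $a(0)^{\pm1}$, $a(0)^{1/2}$, and derivatives of $f$ and $a$ of order at most $k$. Since $a(0)\succeq I/(4\Lambda^2)$, the expression has Lipschitz constant $\lesssim1$ on the range of our estimates. Substituting them defines $\hat D_k$. □

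## 4 Integration along the Path

Let $t_j=js\lfloor h^3/s\rfloor$ for $j=0,\dots,m$, where $t_m$ is the last such time in $[0,T]$. Then $m\le2Th^{-3}$. The *polygon of a frame time* $t\le T$ joins the states $S_{t_j}$ with $t_j\le t$, followed by $S_t$, by minimizing geodesics.

**Theorem 3.** *Assume (A1)–(A3) on a complete connected Riemannian manifold, and let $h\le\Lambda^{-C}$. There is a polynomial-time algorithm such that, except with probability $\lesssim Th^r$, the following holds for some basis $E_0$ at $S_0$.*

*(i) The curvature tensor at $S_0$, expressed in $E_0$, has norm $\lesssim1$ and is estimated with error $\lesssim h^{r-3}$.*

*(ii) For every frame time $t\le T$, the sides $w_j$ of its polygon relative to $E_0$ have norm at most $h$, and their estimates satisfy $\sum_j\|\hat w_j-w_j\|\lesssim T^2h^{r-6}$.*

*Proof.* Each of the following events is typical:

- the conclusion of Lemma 4 at $t_j$, with a basis which we call $E_j$;
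- the path stays within distance $h$ of $S_{t_j}$ for the following time $h^3$;
- $\|Y_t-\phi(S_t)\|\le h^r$ at a given frame time $t$.

There are $\lesssim Th^{-8r-16}$ such events, so they all hold except with probability $\lesssim Th^r$. The rest of the argument is deterministic.

At each $t_j$ let $L=(D_1^*D_1)^{-1}D_1^*$ be the left inverse of $D_1$. It has norm at most $\Lambda$, and is estimated with error $\lesssim h^{r-1}$. In the basis $E_j$ the Ricci identity reads

$$R(u,v)w=L\big(D_3(v,u,w)-D_3(u,v,w)\big).$$

This proves (i).

Now consider a segment from $x=S_{t_{j-1}}$ to $x'$, with initial velocity $E_{j-1}u_j$, so that $\|u_j\|\le h$. Let $\Pi$ be parallel transport along it. With $D_k$ taken at $x$, Taylor's formula gives

$$\phi(x')-\phi(x)=\sum_{k=1}^r\frac{D_k(u_j,\dots,u_j)}{k!}+\text{error}, \tag{8}$$

$$\nabla\phi(x')\,\Pi E_{j-1}=\sum_{k=0}^{r-1}\frac{D_{k+1}(u_j,\dots,u_j,\cdot)}{k!}+\text{error}, \tag{9}$$

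where both errors have norm $\lesssim h^r$.

Let $\delta Y$ be the corresponding increment of $Y$. To solve (8), start from $u=0$ and repeat $r$ times

$$u\leftarrow\hat L\Big(\delta Y-\sum_{k=2}^r\frac{\hat D_k(u,\dots,u)}{k!}\Big).$$

All iterates have norm $\lesssim h$. The error in $\hat D_k$ contributes $\lesssim h^{r-k}h^k$, and the error in $\hat L$ contributes $\lesssim h^{r-1}h$. An iterate at distance $e$ from $u_j$ is therefore followed by one at distance $\lesssim he+h^r$. The last iterate $\hat u_j$ satisfies $\|\hat u_j-u_j\|\lesssim h^r$.

If $x'=S_{t_j}$, we also need the orthogonal matrix $Q_j=E_j^*\Pi E_{j-1}$. It is obtained by applying the left inverse $L$ at $x'$ to (9). Substitute the estimates, and let $\hat Q_j$ be the nearest orthogonal matrix. Then $\|\hat Q_j-Q_j\|\lesssim h^{r-1}$.

Transport of $E_0$ to $S_{t_j}$ gives the basis $E_jQ_j\cdots Q_1$, so

$$w_j=(Q_{j-1}\cdots Q_1)^\top u_j.$$

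Define $\hat w_j$ by the same formula. All the matrices are orthogonal, and telescoping yields $\|\hat w_j-w_j\|\lesssim h^r+jh^{r-1}h$. Summing over at most $m+1$ sides gives a total error $\lesssim(m+1)^2h^r\lesssim T^2h^{r-6}$.

All vectors computed in $H$ lie in the span of the frames, and all tensors have order bounded in terms of $r$. The running time is therefore polynomial. □

## 5 Recovering the Group

By (3), the curvature is quadratic in the bracket. We now take its square root.

Regard the bracket as a linear map $b:\mathfrak g\otimes\mathfrak g\to\mathfrak g$, and write $b=\sum_ib_i$, where $b_i$ is the bracket of the simple ideal $\mathfrak g_i$. We use the standard inequality

$$\|g(A)-g(A')\|_2\le\mathrm{Lip}(g)\,\|A-A'\|_2 \tag{10}$$

for symmetric matrices and Lipschitz functions $g:\mathbb R\to\mathbb R$.

**Lemma 5.** *Assume (A4), and that the curvature tensor has norm $\lesssim1$ and is given with error $\lesssim h^{r-3}$. A randomized polynomial-time algorithm computes $\hat b$ such that, typically, there are signs $\sigma_i$ with*

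$$\Big\|\hat b-\sum_i\sigma_ib_i\Big\|\lesssim h^{r-3}.$$

*Proof.* By (3) the curvature gives the operator $\mathcal R=b^*b$. The $b_i^*$ have orthogonal ranges. The eigenspaces of $b_ib_i^*$ in $\mathfrak g_i$ are ideals, so it acts there as a scalar $\kappa_i$. Since $\langle bb^*u,u\rangle=\|\mathrm{ad}\,u\|_2^2$, condition (A4) gives $\kappa_i\ge\Lambda^{-2}$. These are the nonzero eigenvalues of $\mathcal R$. We can thus find its rank $n_0$ by thresholding. If $n_0=0$, return $\hat b=0$.

*The span of the $b_i$.* We claim that $\mathcal N=\mathrm{span}\{b_i\}$ consists of the equivariant maps $\mathfrak g\otimes\mathfrak g\to\mathfrak g$ which vanish on $\ker\mathcal R$. Every $b_i$ is such a map. Conversely, any such map has the form $Fb$, where $F$ is equivariant on $[\mathfrak g,\mathfrak g]$. For $u,v,w\in\mathfrak g_i$ we have $F[u,v]=[u,Fv]=[Fu,v]$. So $F$ preserves $\mathfrak g_i$, and

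$$\langle F[u,v],w\rangle=\langle u,[Fv,w]\rangle=\langle u,[v,Fw]\rangle=\langle[u,v],Fw\rangle.$$

Hence $F$ is symmetric on $\mathfrak g_i$. Its eigenspaces are ideals, so it is a scalar there. This proves the claim.

*The projection onto $\mathcal N$.* Let $\pi$ be the action of $\mathfrak g$ on $\mathfrak g^{\otimes3}$. For an orthonormal basis $(z_a)$ of $\mathfrak g$, put $\mathcal C=-\sum_a\pi(z_a)^2$. Its kernel is the space of equivariant maps. It depends linearly on the tensor $\sum_a\mathrm{ad}\,z_a\otimes\mathrm{ad}\,z_a$, whose entries are those of $\mathcal R$.

The operator $\mathcal C$ is a sum of commuting nonnegative operators $\mathcal C_i$, one for each simple ideal, and these commute with $\pi$. If $\mathcal C_ix=\lambda x$ with $\|x\|=1$, then summing over a basis of $\mathfrak g_i$ gives

$$\kappa_i\lambda=\sum_{a,a'}\|\pi([z_a,z_{a'}])x\|^2\le4\sum_{a,a'}\|\pi(z_a)\pi(z_{a'})x\|^2=4\lambda^2.$$

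The nonzero eigenvalues of $\mathcal C$ are therefore at least $\Lambda^{-2}/4$.

To project a map orthogonally onto $\mathcal N$, project it onto $\ker\mathcal C$ and compose it with the projection onto the range of $\mathcal R$. These two operations commute. By (10) and the spectral gaps, both are estimated with error $\lesssim h^{r-3}$.

*Normalization.* The projection of a uniformly random unit tensor is

$$\Omega=\sum_i\gamma_i\,b_i/\|b_i\|_2,$$

where each $\gamma_i$ is distributed as a coordinate of a random unit vector in $\mathbb R^{d^3}$. Its nonzero singular values are $|\gamma_i|/\sqrt{\dim\mathfrak g_i}$. Since $\Pr\{|\gamma_i|\le x\}\le xd^{3/2}$, with probability at least $1/2$ its $n_0$-th singular value is at least $1/(2d^3)$.

Make $\lceil1/h\rceil$ draws, and keep the one whose estimate has the largest $n_0$-th singular value. Typically the true value for this draw is at least $\omega=1/(4d^3)$. Put $g_1(\lambda)=\max\{\lambda,\omega^2\}^{-1/2}$ and $g_2(\lambda)=\max\{\lambda,\Lambda^{-2}\}^{1/2}$. Evaluation on $\ker\mathcal R$ and on the range of each $b_i^*$ shows that

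$$\Omega\,g_1(\Omega^*\Omega)\,g_2(\mathcal R)=\sum_i\mathrm{sign}(\gamma_i)\,b_i.$$

Substitute the estimates on the left to define $\hat b$, and apply (10). □

*Proof (of Theorem 1).* Run the algorithms of Theorem 3 and Lemma 5, in the coordinates of $E_0$. For a frame time whose polygon has estimated sides $\hat w_1,\dots,\hat w_l$, output the sequence

$$\hat w_1/2,\ \dots,\ \hat w_l/2,\ \hat w_l/2,\ \dots,\ \hat w_1/2.$$

Let $\sigma:\mathfrak g\to\mathfrak g$ act as $\sigma_i$ on $\mathfrak g_i$ and as the identity on $\mathfrak z$, and put $U=\sigma E_0$. Since

$$\sigma\sum_i\sigma_ib_i(u\otimes v)=[u,v]=[\sigma u,\sigma v],$$

the first conclusion holds with error $\lesssim h^{r-3}$.

Let $\iota_\sigma$ invert the factors $G_i$ with $\sigma_i=-1$. This is an isometry. As the product defining Roll is a palindrome,

$$\mathrm{Roll}(\sigma u_1,\dots,\sigma u_l)=\iota_\sigma\big(\mathrm{Roll}(u_1,\dots,u_l)\big).$$

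Put $\iota(x)=\iota_\sigma(S_0^{-1}x)$. By Lemma 2, $\iota(S_t)=\mathrm{Roll}(Uw_1,\dots,Uw_l)$, and its distance from $\mathrm{Roll}(U\hat w_1,\dots,U\hat w_l)$ is $\lesssim T^2h^{r-6}=T^2s^\nu$. The failure probability obeys the same bound. Inserting the two values of $s$ completes the proof. □

## 6 Lower Bounds

*Proof (of Theorem 2).* (i) Let $\chi(x)=\exp(-1/(1-x^2))$ on $(-1,1)$, and $\chi=0$ elsewhere on the circle $\mathbb R/10\mathbb Z$. Let $\theta(x)\in\mathbb R^{20}$ be the vector $(\chi(x-k/2))_{k=0}^{19}$, normalized to unit length. At every $x$ at least three entries are positive, and they have different logarithmic derivatives, because $\log\chi$ is strictly concave. So $\theta'$ never vanishes. Also $\theta(x)\perp\theta(y)$ if $x$ and $y$ have distance at least $2$. Define

$$\phi_0(x)=\theta(x_1/\sqrt\Delta)\otimes\dots\otimes\theta(x_d/\sqrt\Delta).$$

Since $\theta'\perp\theta$, the partial derivatives of $\phi_0$ are mutually orthogonal, and $\|\nabla\phi_0(v)\|\ge\min\|\theta'\|\cdot\|v\|$. Its $k$-th derivative has norm at most $C(d/\Delta)^{k/2}$. Let $\phi$ be $\phi_0$ followed by a Haar-distributed orthogonal map.

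Put $q=\sup_y\Pr\{y+g\in(-2,2)+10\mathbb Z\}$ with $g$ standard normal, so that $2/5\le q<1$. Two distinct frames fail to be orthogonal with probability at most $q^d$. We may assume $N^2q^d<1$, and hence $N\le20^d$. Conditionally on any path for which all $N$ frames are orthogonal, the frames are a uniformly distributed orthonormal system. This law does not depend on the path, which proves the claim with $e^{-c}=q$. For independent states the same argument applies with $2/5$ in place of $q$.

(ii) Let $S_0=0$, and compare $\phi(x)=x$ with $\phi(x)=\lambda x$, where $\lambda=1+\sqrt\Delta/10$. Each of the $2/\Delta$ increments contributes at most $(\lambda-1)^2$ to the relative entropy of the first model with respect to the second. By Pinsker's inequality, the laws of the frames differ by at most $0.1$.

The target is $|X_1|$ in the first model and $|X_1|/\lambda$ in the second. Suppose that an estimator as in the statement exists. Under the first model it is within $\sqrt\Delta/50$ of these two values with probabilities at least $0.8$ and $0.7$, while $\Pr\{|X_1|\ge1/2\}>0.6$. These three events must intersect. But on the last one, the two values differ by at least $\sqrt\Delta/22$, a contradiction. □

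In example (i), draw a new state from the Haar measure. Its stimulus is orthogonal to any $N$ earlier frames with probability at least $1-N(2/5)^d$, however finely those were sampled. On this event it is uniformly distributed on the unit sphere of their orthogonal complement, whatever the new state is. This is why Theorem 1 is confined to the observed frames.

## 7 Examples

In this section $\epsilon$ is as in Theorem 1, with a larger constant $C$ where necessary.

### 7.1 Invariant features

Let $S_t^{\mathfrak z}$ be the component of $S_t$ in the factor $\mathfrak z$. Two states have the same such component exactly when they differ by an element of the commutator subgroup.

**Corollary 1.** *Under (A1)–(A4) one can compute vectors $z_t$ and matrices $A_t$ in polynomial time such that, with probability at least $1-\epsilon$, for all frame times $t,t'\le T$,*

$$\big|\,\|z_t-z_{t'}\|-\|S_t^{\mathfrak z}-S_{t'}^{\mathfrak z}\|\,\big|\le\epsilon,\qquad\big|\,\|A_t-A_{t'}\|_2-\|\mathrm{Ad}\,S_t-\mathrm{Ad}\,S_{t'}\|_2\,\big|\le\epsilon.$$

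*Proof.* The center is the kernel of $bb^*$. By (10) its projection is estimated from $\hat b$ with error $\lesssim h^{r-3}$. Apply this estimate to $\sum_iv_{t,i}$ to obtain $z_t$. Let $A_t$ be the ordered product of the exponentials of the skew-symmetric parts of $\hat b(v_{t,i},\cdot)$.

Since $\sum_i\|v_{t,i}\|\lesssim Th^{-2}$, using $\hat b$ in place of the true bracket costs $\lesssim Th^{r-5}$ in either case. The maps $x\mapsto x^{\mathfrak z}$ and $\mathrm{Ad}$ have Lipschitz constants $\lesssim1$. Both distances in the statement are preserved by left translations and by inversion of simple factors, and hence by $\iota$. Now apply Theorem 1. □

For instance, let the state consist of the orientations of $k$ rigid bodies and $n$ real shape parameters, diffusing on $SO(3)^k\times\mathbb R^n$. Thresholding $\|z_t-z_{t'}\|$ compares the shapes in two frames regardless of orientation. This is a metric decision rule of the type considered in [15], and it needs no autoergodicity assumption.

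### 7.2 Nonlinear source separation

A smooth nondegenerate scalar diffusion has unit volatility after a monotone change of variable. We can therefore model such sources by a Brownian motion with drift in $\mathbb R^d$.

**Corollary 2.** *Assume (A1)–(A3) with $G=\mathbb R^d$. Let $S$ be stationary and centered, with $\mathbb E\|S_0\|^4\le\Lambda^4$. Suppose that its coordinates are uncorrelated, that their variances decrease in steps of at least $1/\Lambda$, and that*

$$|\mathrm{Cov}(p(S_0),p(S_t))|\le\Lambda e^{-t/\Lambda}\,\mathrm{Var}\,p(S_0)$$

*for all polynomials $p$ of degree at most two. Let $1/T\le\delta<1$. One can compute $\hat S_t$ in polynomial time such that, with probability at least $1-\epsilon-\delta$ and up to one sign for each coordinate,*

$$\|\hat S_t-S_t\|\lesssim\big(\epsilon+(\delta T)^{-1/2}\big)\big(1+\|S_t\|\big)\qquad\text{for all frame times }t\le T.$$

*Proof.* Theorem 1 gives points within $\epsilon$ of a rigid motion of the states. By the covariance bound, the empirical first and second moments of the states have variance $\lesssim1/T$. With probability $1-\delta$ they are all within $\lesssim(\delta T)^{-1/2}$ of their expectations. Center the recovered points, and express them in the ordered eigenbasis of their empirical covariance. By the eigenvalue gaps and the Davis–Kahan theorem [5], this basis is correct up to signs and an error $\lesssim\epsilon+(\delta T)^{-1/2}$. □

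Independent stationary Ornstein–Uhlenbeck sources are covered when their rates and the gaps between them are polynomially bounded above and below. With unit volatility, ordering by variance is ordering by slowness. The last step is thus linear slow feature analysis [23], applied after the nonlinearity has been removed.

### 7.3 Fewer sensors than dimensions

Condition (A1) requires $\dim H\ge d$. The velocity covariance can supply missing sensors, much as delayed observations do for deterministic systems [22].

**Corollary 3.** *Suppose that the frames are noiseless, that (A2) and (A4) hold, and that $\Phi=(\phi,\nabla\phi\nabla\phi^*)$ is $\Lambda$-regular as a map into $H\oplus(H\otimes H)$. Then the conclusion of Theorem 1 holds with exponent $\nu/4$.*

*Proof.* Apply Lemma 1 to $\Phi$ and project onto the first component. It follows that the mean of $\Delta^{-1}(X_{u+\Delta}-X_u)^{\otimes2}$ over $\lceil\Delta^{-1/2}\rceil$ consecutive frame times starting at $t$ equals $\Gamma(S_t)+O_*(\Delta^{1/4})$. So (2) holds for $\Phi$ with $s=\Delta\lceil\Delta^{-3/4}\rceil$, and the proof of Theorem 1 applies. □

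The entries of $\nabla\phi\nabla\phi^*$ are the values of the carré du champ [2] on pairs of sensors. As an example, let the state be an $n\times n$ array of angles $x_{ij}$, and observe only the $3n$ sums

$$\sum_j\cos x_{ij},\qquad\sum_i\cos x_{ij},\qquad\sum_i\sin x_{ij}.$$

The entries then include $\sin^2x_{ij}$ and $-\sin x_{ij}\cos x_{ij}$, whose derivatives in $x_{ij}$ form a unit vector. Hence $\Phi$ is $\Lambda$-regular with $\Lambda$ polynomial in $d=n^2$.

## 8 Conclusion

For diffusions with a bi-invariant metric, one finely sampled trajectory suffices to undo an unknown regular sensory map on the observed frames, at a cost polynomial in the dimension. With coarse or independent sampling, exponentially many frames can fail.

The result concerns polynomial complexity. The power $C(r)$ of $\Lambda$ is large, and we report no experiments. We also do not claim that the exponent for noisy frames is optimal.

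Theorem 3 applies to invariant metrics which are not bi-invariant, but our reconstruction of the group does not, and this case remains open. Another open case is that of sensory maps which are only piecewise smooth, as happens with occlusion.

## Appendix: Notation

| Notation | Description | Section |
|---|---|---|
| $G,\ \mathfrak g,\ d$ | group, Lie algebra, dimension | 1 |
| $S_t,\ X_t,\ \phi$ | state, frame, sensory map | 1 |
| $\Delta,\ T$ | sampling interval, duration | 1 |
| $\Lambda,\ r,\ \nu$ | regularity bound, regression degree, rate exponent | 1 |
| $\lesssim,\ O_*$ | deterministic and moment bounds, up to powers of $\Lambda$ | 2.1 |
| $\Gamma$ | velocity covariance $\nabla\phi\nabla\phi^*$ | 2.2 |
| $Y_t,\ s,\ h$ | denoised frame, fine time step, length scale | 2.2 |
| $R$, Roll | curvature, endpoint of a polygon from its sides | 2.3 |
| $D_k$ | covariant derivatives of $\phi$ in a basis | 3 |
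| $b,\ b_i,\ \mathcal R$ | bracket, its simple components, $b^*b$ | 5 |
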